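# WHEN LINEAR PROGRAMMING BRINGS MARITAL BLISS

Claude

*Autonomous unpublished manuscript*

We describe each agent of a matching market by an explicit list of states, which say what partnerships it holds, wants and refuses. For every family of such agents that includes those with strict preference lists, we prove a dichotomy. Either one natural linear program describes the convex hull of the stable matchings of every two-sided market, or the optimal stable matching problem is NP-hard and has no linear description of polynomial size. A test on pairs of states of a single agent decides which. Similar tests classify the existence problem for roommates and, with forbidden pairs, for two-sided markets.

stable matching * linear programming * dichotomy theorem

## 1. Introduction

Gale and Shapley [11] proved that men and women with strict preference lists always have a stable matching. Vande Vate [23] described the convex hull of these matchings by a short list of linear inequalities, so that one of maximum social value can be found by linear programming. He observed that the constraint matrix is neither totally unimodular nor perfect. He also asked what becomes of the result when people are indifferent, when they need not all marry, and when they are roommates.

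Such questions have since been answered one model at a time. Linear descriptions are known for incomplete lists [19], college admissions [2], super-stable matchings [12], and substitutable, size-monotone choice functions [6,10]; see also [15]. Optimization is NP-hard for weak stability with ties [16] and for general substitutable choice functions [5]. For roommates with strict lists, existence can be decided efficiently [14] but optimization is NP-hard [8]. Huang [13] and Cseh and Juhos [4] located the boundary of tractability within particular models.

In this paper we locate it for all models in which a pair blocks exactly when both members want each other. An agent may be indifferent, intransitive or polygamous, and may obey arbitrary restrictions on its own partners. We assume that its possible states are listed explicitly, and that agents with strict lists may also be present. Theorem 1 says exactly when the natural extension of Vande Vate's program is integral for all two-sided markets, and shows that optimization is NP-hard in every other case. Theorem 2 classifies the existence problem for roommates. Theorem 3 classifies it for two-sided markets with forbidden pairs.

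The dichotomies of Schaefer [20] and of Thapper and Živný [22] do not apply directly. They let a variable occur in any number of constraints, whereas a partnership concerns only two agents. The closest earlier work is on networks of Boolean gates without fanout. Mayr and Subramanian [17] classified the stability problem for such networks. Feder [8] showed that the stable configurations of nonexpansive networks are closed under medians and described by 2-satisfiability. Gates are functions, while our agents are arbitrary relations, as ties and intransitivity require. Our condition (B) below is a relational form of Feder's nonexpansiveness.

## 2. An integer programming formulation

A *market* is a graph $(V,E)$ whose vertices are agents and whose edges are possible partnerships. It is *two-sided* if the agents are divided into men and women and each edge joins a man to a woman. We write $E_v$ for the set of edges at $v$.

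A *state* of $v$ is a vector $s\in\{-1,0,1\}^{E_v}$. In this state $v$ *holds* $e$ if $s(e)=0$, *wants* $e$ if $s(e)=1$, and *refuses* $e$ if $s(e)=-1$. The *type* of $v$ is a nonempty set $R_v$ of states.

An *outcome* gives each agent a state of its type so that every edge is held by both ends or by neither, and no edge is wanted by both ends. The held edges of an outcome form a *stable matching*. An agent may hold several edges.

An *ordinary* agent has a strict order on $E_v$. It either holds one edge, wants the better ones and refuses the worse ones, or holds nothing and wants everything. A *family* is a set of types, up to renaming of edges, that contains all ordinary types. The input lists the states of each agent, and running times are measured in the length of this input.

The outcomes are the integer solutions of

$$\sum_{s\in R_v}\lambda_v(s)=1\quad\text{for each } v\in V,\tag{1}$$

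$$\sum_{s\in R_v:\ s(e)=0}\lambda_v(s)=x(e)\quad\text{for each } v\in V,\ e\in E_v,\tag{2}$$

$$\sum_{s\in R_u}s(e)\lambda_u(s)+\sum_{s\in R_v}s(e)\lambda_v(s)\le 0\quad\text{for each } e=uv\in E,\tag{3}$$

$$\lambda\ge 0.\tag{4}$$

We regard $\lambda_v$ as the distribution of a random state. Given (1) and (2), constraint (3) says that $u$ wants $e$ no more often than $v$ refuses it. For ordinary agents $x$ determines $\lambda$, and the system is Rothblum's version [19] of Vande Vate's.

A vector is *allowed* by a type $R$ if it arises from a member of $R$ by changing some entries, possibly none, from $-1$ to $1$. The *balance* of two states is

$$\delta(s,t)=\sum_{e:\ s(e)=0}t(e)+\sum_{e:\ t(e)=0}s(e).$$

It counts the edges held in one state and wanted in the other, less those held in one and refused in the other. A pair of states is *tight* if its balance is zero. A triple of states, not necessarily distinct, is *tight* if each of its pairs is.

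Taking minima, maxima and medians entry by entry, we consider four conditions on a type $R$:

- **(B)** $\delta(s,t)\ge0$ for all $s,t\in R$.
- **(Min)** The minimum of every tight pair in $R$ is allowed.
- **(Max)** The maximum of every tight pair in $R$ is allowed.
- **(Med)** The median of every tight triple in $R$ is allowed.

An ordinary type satisfies all four, since its states form a chain and its balances are $0$ or $1$.

## 3. A linear programming formulation

For ordinary agents, the equality in our first lemma is the complementary slackness property of [1,18].

**Lemma 1.** *Suppose every type in a market satisfies (B), and let $(x,\lambda)$ satisfy (1)–(4). Then any two states in the support of $\lambda_v$ are tight, and (3) holds with equality whenever $x(e)>0$.*

**Proof.** Put $d_v(e)=\sum_s s(e)\lambda_v(s)$. By (2),

$$\sum_v\sum_{s,t}\lambda_v(s)\lambda_v(t)\,\delta(s,t)=2\sum_{e=uv}x(e)\bigl(d_u(e)+d_v(e)\bigr).$$

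Every term on the left is nonnegative by (B), and every term on the right is nonpositive by (3). So all terms vanish. □

In particular, if $x(e)>0$ for $e=uv$, then the entry of $u$ at $e$ has the same distribution as the negative of the entry of $v$.

**Theorem 1.** *Consider two-sided markets in which the men's types come from one family and the women's from another.*

(i) *If every type in both families satisfies (B), (Min) and (Max), then the vectors $x$ arising from solutions of (1)–(4) form exactly the convex hull of the stable matchings. Hence a stable matching of maximum value can be found in polynomial time, if one exists.*

(ii) *Otherwise, finding one is NP-hard. Moreover, for infinitely many $N$ there is a market with $N$ edges whose convex hull of stable matchings is not a projection of any polyhedron with fewer than $2^{cN^{1/4}}$ facets. Here $c>0$ depends only on the families.*

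**Proof.** For (ii), see the Appendix. For (i), fix a feasible $x$ and write $\sigma(s)=\sum_e s(e)$. Among the $\lambda$ that are feasible with this $x$, choose one that minimizes $\sum_{v,s}\lambda_v(s)\sigma(s)$ and, subject to this, maximizes $\sum_{v,s}\lambda_v(s)\sigma(s)^2$.

We claim that the support of each $\lambda_v$ is a chain. Suppose it contains incomparable states $s$ and $t$. They are tight by Lemma 1. So $R_v$ contains $p\le\min(s,t)$ and $q\le\max(s,t)$ having the same zeros as $\min(s,t)$ and $\max(s,t)$, respectively.

Move a small weight from each of $s,t$ to each of $p,q$. This preserves (2) and does not increase any left side of (3). By the first criterion, $p=\min(s,t)$ and $q=\max(s,t)$. But then $\sigma(p)+\sigma(q)=\sigma(s)+\sigma(t)$ and $\sigma(q)>\sigma(s),\sigma(t)$, so the second criterion improves. This proves the claim.

We now round as Teo and Sethuraman [21] do. Divide $[0,1)$ among the states of $v$, giving $s$ an interval of length $\lambda_v(s)$. Use increasing order for a man and decreasing order for a woman. For $\theta\in[0,1)$, give each agent the state whose interval contains $\theta$.

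Consider an edge $e$. For some $\alpha$, its man refuses it on $[0,\alpha)$, holds it on $[\alpha,\alpha+x(e))$ and wants it thereafter. For some $\beta$, its woman wants it on $[0,\beta)$, holds it on $[\beta,\beta+x(e))$ and refuses it thereafter. Constraint (3) says $\beta\le\alpha$, so they never both want it. If $x(e)>0$, Lemma 1 gives $\beta=\alpha$, so they hold it together.

Thus every $\theta$ gives an outcome, and $x$ is the average of the resulting stable matchings. The converse inclusion is clear. An optimal vertex $x$ is found by optimizing the coordinates in turn over the optimal face. □

**Example 1 (indifference and intransitivity).** Let $\succ$ be any irreflexive relation on $E_v$. The agent holds at most one edge and wants everything when single. In the state $s_e$ that holds $e$, it refuses $f$ exactly when $e\succ f$.

For $e\ne f$ we have $\delta(s_e,s_f)=s_e(f)+s_f(e)$, so (B) says that $\succ$ is asymmetric. A tie under weak stability has $e\succ f$ and $f\succ e$, and violates (B).

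Assume $\succ$ is asymmetric. The tight pairs of distinct states are then the pairs $s_e,s_f$ with $e\succ f$. Their maximum holds $f$ and is always allowed. Their minimum holds $e$, and is allowed exactly when $f\succ g$ implies $e\succ g$. So the test of Theorem 1 is passed precisely by the strict partial orders, that is, by super-stability. Admitting any one other relation makes optimization NP-hard.

**Example 2 (not everyone marries).** Add to an ordinary type with at least one edge the state that refuses everything. If all agents have such types, the outcomes give the matchings in which no two *married* people block. These are the integer points of the relaxed system (13)–(16) of [23], for which Cameron found fractional extreme points. The new state has balance $-1$ with every married state, so (B) fails. Lemma 5 shows that every violation of (B) can simulate the withdrawal of an agent.

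**Example 3 (polygamy).** Let $C$ be a choice function on $E_v$ that is consistent, meaning that $C(B)\subseteq A\subseteq B$ implies $C(A)=C(B)$. Put $Q(A)=A\setminus C(A)$. For each $A\subseteq E_v$, let $s_A$ hold $C(A)$, refuse $Q(A)$ and want the rest. When the choice functions are substitutable, that is, when $Q$ is monotone, the outcomes give the usual stable matchings [10]. Here

$$\delta(s_A,s_B)=|A\triangle B|-|Q(A)\triangle Q(B)|,$$

so (B) says that $Q$ is nonexpansive in Hamming distance.

Assume this. If $s_A,s_B$ are tight, then $Q$ maps every set lying between $A\cap B$ and $A\cup B$ to a set lying between $Q(A)\cap Q(B)$ and $Q(A)\cup Q(B)$. This gives (Med), and it gives (Min) and (Max) when $Q$ is monotone.

If $Q$ is not monotone, then $Q(A+e)=Q(A)-f$ for some $A$, $e\notin A$ and $f\in Q(A)$. The maximum of the tight pair $s_A,s_{A+e}$ is not allowed, since that would require $C(B)=C(A)+f$ for some $B\supseteq A$, contrary to consistency. So the test is passed exactly when $Q$ is monotone and nonexpansive, that is, when $C$ is substitutable and size-monotone. En and Faenza [5] proved hardness for substitutable choice functions as a class. By Theorem 1, any single one that is not size-monotone already suffices.

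## 4. The existence of stable matchings

We now permit some edges to be *forbidden*. Such an edge may not be held, and still may not be wanted by both ends. We add the equations $x(e)=0$ for these edges to (1)–(4).

Suppose all types satisfy (B). If the system is infeasible, there is no outcome. Otherwise, by maximizing each variable and averaging, we find a solution $(x,\lambda)$ of maximal support. Let $S_v$ be the support of $\lambda_v$, and let $F=\{e:x(e)>0\}$. Every outcome uses states from the sets $S_v$, and all pairs in $S_v$ are tight.

**Lemma 2.** *Give each agent an operation $\varphi_v$: either the median for all agents or, in a two-sided market, the minimum for one side and the maximum for the other. Suppose that, for every $v$, applying $\varphi_v$ to members of $S_v$ always gives a vector allowed by $R_v$. Then for each such vector $y$, the set $S_v$ contains a state $t\le y$ that agrees with $y$ on $F$.*

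**Proof.** Let each $v$ apply $\varphi_v$ to independent samples from $\lambda_v$, and consider an edge $e=uv$. If $e\in F$, the entries of a sample of $u$ and a sample of $v$ at $e$ can be coupled to be opposite. If $e\notin F$, they can be coupled to be nonzero with sum at most zero.

The operations are monotone, return one of their arguments in each entry, and are interchanged by negation. So the results can be coupled in the same way. Their distributions therefore satisfy (1)–(4), with equality in (3) on $F$, and hold no edge outside $F$.

Replace each resulting vector by a member of $R_v$ that lies below it and has the same zeros. This gives a feasible $\lambda'$, which must be supported on the sets $S_v$. By Lemma 1 applied to the average of $\lambda$ and $\lambda'$, the solution $\lambda'$ also has equality in (3) on $F$. So the replacement changed no entry in $F$. □

**Theorem 2.** *Consider markets, not necessarily two-sided, with types from a given family. If every type in the family satisfies (B) and (Med), then the existence of a stable matching can be decided in polynomial time, even with forbidden edges. Otherwise it is NP-complete, even without forbidden edges.*

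**Proof.** For hardness, see the Appendix. For the algorithm, let $T_v$ consist of the vectors obtained from members of $S_v$ by raising some entries outside $F$ from $-1$ to $1$. By Lemma 2, $T_v$ is closed under medians.

An outcome exists if and only if there are $t_v\in T_v$ with $t_u(e)=-t_v(e)$ for every edge $e=uv$. Indeed, such vectors can be lowered to an outcome. Conversely, an outcome has opposite entries on $F$, by Lemma 1 applied to its average with $\lambda$. On any other edge refused by both ends, we raise one entry.

Encode an entry $a$ by the bits $[a\ge0]$ and $[a>0]$, where brackets denote truth values. The median becomes bitwise majority, and negation exchanges and complements the two bits. A set of bit vectors closed under majority is the solution set of the clauses with at most two literals that it satisfies [20]. Whether $T_v$ satisfies such a clause is checked by raising at most two entries in each member of $S_v$. What remains is an instance of 2-satisfiability. □

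In Example 1, a tight triple of distinct states corresponds to three pairwise comparable edges. If they form a cycle, the median holds all three and is not allowed. Otherwise it holds the middle one. So the test of Theorem 2 is passed exactly when $\succ$ is asymmetric, has no cycle of length three, and satisfies

$$e\succ f\succ g\succ h,\quad e\succ g,\quad e\succ h\quad\Longrightarrow\quad f\succ h.$$

This admits many intransitive relations, and even cyclic ones.

Two-sided markets have further tractable cases. Let $|s|$ be the number of edges held in $s$. The *excess* of a tight triple $s,t,u$ in a man's type is

$$3\,|\mathrm{med}(s,t,u)|-|s|-|t|-|u|.$$

In a woman's type it is the negative of this number. A tight triple is *idle* if its excess is nonzero and no tight triple, in either family, has excess of the opposite sign.

**Theorem 3.** *Consider two-sided markets with forbidden edges, with one family of types for the men and one for the women. The existence of a stable matching can be decided in polynomial time if all types satisfy (B) and one of the following holds:*

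(a) *the men's types satisfy (Min) and the women's satisfy (Max);*

(b) *the men's types satisfy (Max) and the women's satisfy (Min);*

(c) *the median of every tight triple that is not idle is allowed.*

*Otherwise the problem is NP-complete. In cases (a) and (b), a stable matching exists if and only if the linear system is feasible.*

**Proof.** For hardness, see the Appendix. In case (a), repeated use of Lemma 2 shows that for each man $m$, the set $S_m$ contains its own minimum $t_m$. For each woman $w$, it shows that $S_w$ contains a state $t_w$ that agrees with the maximum of $S_w$ on $F$.

These states form an outcome. On an edge $e=mw$ of $F$ they are opposite, by Lemma 1. If $e\notin F$ and $t_w(e)=1$, then by (3) the man refuses $e$ with positive probability, so $t_m(e)=-1$. Case (b) is symmetric.

In case (c), the algorithm of Theorem 2 applies provided no $S_v$ contains an idle triple. If the families have an idle triple, then all nonzero excesses have the same sign. Let each agent draw three independent states from $\lambda_v$. An edge outside $F$ contributes nothing to the excess. By Lemma 1, an edge in $F$ makes opposite expected contributions at its two ends. The total expected excess is therefore zero, so every triple in every $S_v$ has excess zero. □

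With Example 1, case (a) recovers the polynomial cases of [4,7] in which one side has partial orders and the other has asymmetric relations.

## 5. Conclusions

The integrality of the stable marriage program is a property of the agents taken one at a time. It comes from a nonnegative balance and from closure under the minima and maxima of tight pairs. Among families that include strict lists, the types with these properties form the unique largest domain on which the program is integral. Unless P = NP, optimization is intractable on any larger one.

Three matters remain outside the classification. Strong stability uses a different blocking rule, which distinguishes weak from strict desire. Two-sided existence without forbidden edges has further easy cases, such as weak stability with ties, where a stable matching always exists. Finally, for agents with exponentially many states, Theorem 1 still describes the convex hull, but our algorithms need the states listed.

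## Appendix

**Networks.** An ordinary agent is *happy* if it holds its first choice. A *wire* is a directed path with at least three edges, or a directed cycle of even length at least four. Its agents are ordinary, and each ranks the edge entering it first and the edge leaving it last.

To *harness* an agent $v$, let the other end of each $e\in E_v$ be a new ordinary agent $w_e$ with preference list $(i_e,e,o_e)$. We call $i_e$ an *inlet* and $o_e$ an *outlet*.

A *network* consists of harnessed agents and path wires. Each wire starts with an outlet or at a *source*, and ends with an inlet or at a *sink*. It may end at the agent $w_e$ where it starts. Every inlet and outlet lies on exactly one wire. Sources, sinks and inner agents of wires have no other edges.

In an outcome, an agent with a leaving edge must hold some edge, since otherwise both ends want the leaving edge. Hence held and unheld edges alternate along each wire, and the edge at a source is held. Also, $w_e$ holds exactly one of $i_e,e,o_e$, and we define the *reading* $r(e)$ to be $1,0,-1$ accordingly. If $w_e$ holds $o_e$, then $v$ must refuse $e$. So the reading $r$ is allowed by $R_v$.

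Conversely, suppose we are given allowed readings, together with alternating patterns that agree with them and hold the edges at the sources. These extend to an outcome, because each unheld edge of a wire is refused by the agent it leaves.

In a two-sided market, give a wire the *signal* $1$ if its held edges are those entering women, and $0$ otherwise. An inner woman is happy exactly when the signal is $1$, and an inner man exactly when it is $0$. If $v$ is a man, the signals at $i_e$ and $o_e$ are

$$[r(e)>0]\quad\text{and}\quad[r(e)\ge0],\tag{5}$$

respectively. If $v$ is a woman, they are the complements. Thus the signals determine the reading. Checking one edge at a time, we see that for two readings $s,t$,

$$\delta(s,t)=\#\{\text{inlets whose signal differs}\}-\#\{\text{outlets whose signal differs}\}.\tag{6}$$

Now assign to each harnessed agent a sequence of $k$ states of its type, regarded as readings. Every inlet and outlet acquires a *pattern* of $k$ signals. Suppose each inlet with a nonconstant pattern can be given its own outlet with the same pattern. Join these by wires. Feed each remaining inlet from a source, choosing the length of the wire to give the required constant, and lead the remaining outlets to sinks. The resulting network has $k$ outcomes with the assigned readings. We write $\omega_1,\dots,\omega_k$ for their vectors of signals.

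**Gadgets.** A *$k$-gadget* is a market, possibly with forbidden edges, that has $k$ distinguished ordinary agents called *terminals*. In every outcome some terminal is unhappy, and for each terminal there is an outcome in which it is the only unhappy one. Here outcomes are understood to hold no forbidden edge.

A terminal can be dropped from a gadget with $k\ge2$. Join it to a new agent by a forbidden edge that it ranks second. The new agent always wants this edge, so the terminal must be happy.

**Lemma 3.** *Suppose a network has an outcome, but none with signal vector $u$. Let $J$ be a minimal set of wires on which no outcome agrees with $u$. On each wire $j\in J$, choose an inner agent that is happy exactly when the signal is $u_j$. With these terminals, the network is a $|J|$-gadget.*

**Proof.** One of any two consecutive inner agents will serve. Every outcome disagrees with $u$ somewhere on $J$. By minimality, for each $j\in J$ some outcome agrees with $u$ on $J-j$. □

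**Lemma 4.** *If a man's type violates (Min) or a woman's type violates (Max), there is a two-sided 2-gadget whose terminals are men. If a man's type violates (Max) or a woman's type violates (Min), there is one whose terminals are women.*

**Proof.** Let $s,t$ be the offending tight pair. Harness two agents of this type, with sequences $(s,t)$ and $(t,s)$. By (6) and symmetry, for each of the patterns $10$ and $01$ the inlets outnumber the outlets by $\delta(s,t)=0$. So we obtain a network with signal vectors $\omega_1,\omega_2$.

In the first case take $u=\min(\omega_1,\omega_2)$. By (5), an outcome with these signals would have reading $\min(s,t)$ at a man, or $\max(s,t)$ at a woman. So there is none, and Lemma 3 applies.

The set $J$ contains a wire on which $\omega_1$ differs from $u$ and a wire on which $\omega_2$ differs from $u$. These wires are distinct, and $u$ is $0$ on both, so their terminals are men. Drop the other terminals. In the second case use $u=\max(\omega_1,\omega_2)$. □

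**Lemma 5.** *Suppose a type violates (B). Then an ordinary agent $z$ of either sex can be made* optional*: it can be given a new first choice, leading into a two-sided network, which the network holds in one outcome and refuses in another. Consequently, for every $k$ there are two-sided $k$-gadgets with all terminals men and with all terminals women.*

**Proof.** Take $s,t$ with $\delta(s,t)<0$, and harness two agents as in Lemma 4. Now the outlets outnumber the inlets for both nonconstant patterns. So the network can be built, and some wire with a nonconstant pattern ends at a sink. Choose its length so that the sink has the sex of $z$, and replace the sink by $z$.

For the gadget, take optional agents $z_1,\dots,z_k$ of one sex, each with its own network and with a common second choice $c$. Agent $c$ ranks $z_1,\dots,z_k$, followed by a forbidden edge to a new agent. Then $c$ must be matched to some $z_j$, who is unhappy. Any $z_j$ will do, with the others holding their first choices. □

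**Formulas.** Given a formula in conjunctive normal form, take a long cyclic wire for each variable. It has two outcomes, and its signal represents the value of the variable. For each clause take a gadget with one terminal per literal.

Join each terminal to its own agent on the cycle of the corresponding variable, choosing an agent that is happy exactly when the literal is true. Call the new edge a *link*, and let both ends rank it second. An unheld link is wanted by both ends exactly when both are unhappy.

Hence, over all outcomes that hold no link and no forbidden edge, the signals on the cycles range over exactly the satisfying assignments. In a two-sided market, male terminals represent positive literals and female terminals represent negative ones.

**Proof of Theorem 1(ii).** Lemma 4 or Lemma 5 gives a 2-gadget with both terminals of the same sex. For a graph $G$ with $n$ vertices, take one variable per vertex and one clause per edge. The market has $O(n^2)$ edges.

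Regard links and forbidden edges as unrestricted edges, and consider the face of the convex hull of stable matchings on which they all vanish. Project it onto one edge of each cycle, chosen to enter a woman. The image is the vertex cover polytope of $G$ if the terminals are men, and the stable set polytope if they are women.

Give the chosen edges value $-1$ in the first case and $1$ in the second. Give links and formerly forbidden edges value $-(n+1)$, and all other edges value $0$. An optimal stable matching then yields a minimum vertex cover or a maximum stable set, which proves NP-hardness.

Fiorini et al. [9] showed that for some $n$-vertex graphs, every polyhedron projecting onto the stable set polytope has $2^{\Omega(\sqrt n)}$ facets. The vertex cover polytope is affinely equivalent to the stable set polytope. Passing to a face or a projection does not increase the number of facets needed, so the stated bound follows. □

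**Proof of hardness in Theorem 3.** Membership in NP is clear, here and in Theorem 2. It suffices to construct a 2-gadget with male terminals, a 2-gadget with female terminals, and any 3-gadget. With links forbidden, the first two express $p\vee q$ and $\neg p\vee\neg q$, and hence $q=\neg p$. The third then expresses every clause with three literals, and we have a reduction from 3-satisfiability.

If (B) fails, Lemma 5 supplies all three gadgets. Otherwise (a), (b) and (c) all fail, and Lemma 4 supplies the first two.

For the third, take a tight triple that is not idle and whose median is not allowed. If its excess is nonzero, take also a tight triple with excess of the opposite sign. Choose positive numbers of copies of these triples with total excess zero. For each copy, harness three agents, one for each cyclic shift of the triple.

Let $a_i$ be the number of outlets minus the number of inlets whose pattern has its only $1$ in position $i$. Define $b_i$ likewise for patterns whose only $0$ is in position $i$. By (6) and tightness,

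$$(a_i+b_i)+(a_j+b_j)=0\quad\text{for } i\ne j,\qquad\text{so}\qquad a_i+b_i=0\ \text{ for each } i.\tag{7}$$

For a pattern $p$, the quantity $3\,\mathrm{med}(p_1,p_2,p_3)-p_1-p_2-p_3$ is $-1$ if $p$ has a single $1$, is $1$ if $p$ has a single $0$, and is $0$ if $p$ is constant. Since $[r(e)=0]=[r(e)\ge0]-[r(e)>0]$, it follows from (5) that the total excess equals $\sum_i(b_i-a_i)$. By cyclic symmetry, $a_i$ and $b_i$ do not depend on $i$. Together with (7), this gives $a_i=b_i=0$.

So we obtain a network with signal vectors $\omega_1,\omega_2,\omega_3$. Their median $u$ belongs to no outcome, since its reading at one of the agents would be the median that is not allowed. On any two wires, $u$ agrees with some $\omega_i$. So Lemma 3 gives a gadget with at least three terminals, and we drop all but three. □

**Proof of hardness in Theorem 2.** Suppose first that all types satisfy (B), and that some tight triple has a median that is not allowed. Harness one agent with this triple, and define the patterns by (5).

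Equation (7) still holds. So each inlet with a nonconstant pattern can be given its own outlet with the same or the complementary pattern. Join them by a wire of even length in the first case and of odd length in the second. Label the two alternating patterns of each wire $0$ and $1$ arbitrarily. Medians commute with complementation, so as above Lemma 3 gives a $k$-gadget for some fixed $k\ge3$. It has no forbidden edges.

Encode an instance of $k$-satisfiability as before, but without forbidding the links. We claim that no outcome holds a link.

Let each cycle take its two outcomes with equal probability. Let each gadget take, with equal probability, $k$ outcomes in which the $k$ terminals are in turn the only unhappy one. Leave all links unheld. On a link, the left side of (3) is then $(2/k-1)+0<0$. All other constraints hold, so this is a solution of (1)–(4).

If some outcome held a link $e$, its average with this solution would have $x(e)>0$ and strict inequality in (3) at $e$. This contradicts Lemma 1. Hence a stable matching exists exactly when the formula is satisfiable.

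Suppose next that some type violates (B). We use optional agents; a related hardness result for deleting roommates appears in [3]. Given a formula, take an ordinary agent for each occurrence of a literal and make it optional by Lemma 5. After its new first choice, it ranks all occurrences of the opposite literal, and then an agent $c$ representing its clause.

Agent $c$ ranks the occurrences in its clause, followed by two new agents $c'$ and $c''$, in that order. The list of $c'$ is $(c'',c)$, and the list of $c''$ is $(c,c')$.

In any outcome, $c$ is matched to an occurrence, since otherwise the cyclic preferences of $c,c',c''$ leave an edge wanted by both ends. Two opposite occurrences cannot both be matched to their clause agents, since they would want each other. So the occurrences matched to clause agents extend to a satisfying assignment.

Conversely, given a satisfying assignment, match each $c$ to one true occurrence and match $c'$ to $c''$. Let the networks of these chosen occurrences refuse them, and let all other occurrences hold their first choices. This is an outcome. □

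## References

[1] H.G. Abeledo and U.G. Rothblum, "Stable matchings and linear inequalities", *Discrete Appl. Math.* **54**, 1–27 (1994).

[2] M. Baïou and M. Balinski, "The stable admissions polytope", *Math. Programming* **87**, 427–439 (2000).

[3] K. Bérczi, G. Csáji and T. Király, "Manipulating the outcome of stable marriage and roommates problems", *Games Econom. Behav.* **147** (2024).

[4] Á. Cseh and A. Juhos, "Pairwise preferences in the stable marriage problem", arXiv:1810.00392.

[5] C. En and Y. Faenza, "All finite lattices are stable matching lattices", arXiv:2504.17916.

[6] Y. Faenza and X. Zhang, "Affinely representable lattices, stable matchings, and choice functions", arXiv:2011.06763.

[7] L. Farczadi, K. Georgiou and J. Könemann, "Stable marriage with general preferences", arXiv:1407.1853.

[8] T. Feder, "A new fixed point approach for stable networks and stable marriages", *J. Comput. System Sci.* **45**, 233–284 (1992).

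[9] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary and R. de Wolf, "Exponential lower bounds for polytopes in combinatorial optimization", *J. ACM* **62**, Article 17 (2015).

[10] T. Fleiner, "A fixed-point approach to stable matchings and some applications", *Math. Oper. Res.* **28**, 103–126 (2003).

[11] D. Gale and L.S. Shapley, "College admissions and the stability of marriage", *Amer. Math. Monthly* **69**, 9–15 (1962).

[12] C. Hu and V.K. Garg, "Characterization of super-stable matchings", arXiv:2105.09602.

[13] C.-C. Huang, "Classified stable matching", arXiv:0907.1779.

[14] R.W. Irving, "An efficient algorithm for the 'stable roommates' problem", *J. Algorithms* **6**, 577–595 (1985).

[15] A.V. Karzanov, "A poset representation for stable contracts in a two-sided market generated by integer choice functions", arXiv:2512.05942.

[16] D.F. Manlove, R.W. Irving, K. Iwama, S. Miyazaki and Y. Morita, "Hard variants of stable marriage", *Theoret. Comput. Sci.* **276**, 261–279 (2002).

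[17] E.W. Mayr and A. Subramanian, "The complexity of circuit value and network stability", *J. Comput. System Sci.* **44**, 302–323 (1992).

[18] A.E. Roth, U.G. Rothblum and J.H. Vande Vate, "Stable matchings, optimal assignments, and linear programming", *Math. Oper. Res.* **18**, 803–828 (1993).

[19] U.G. Rothblum, "Characterization of stable matchings as extreme points of a polytope", *Math. Programming* **54**, 57–67 (1992).

[20] T.J. Schaefer, "The complexity of satisfiability problems", *Proc. 10th ACM Symposium on Theory of Computing*, 216–226 (1978).

[21] C.-P. Teo and J. Sethuraman, "The geometry of fractional stable matchings and its applications", *Math. Oper. Res.* **23**, 874–891 (1998).

[22] J. Thapper and S. Živný, "The complexity of finite-valued CSPs", *J. ACM* **63**, Article 37 (2016).

[23] J.H. Vande Vate, "Linear programming brings marital bliss", *Oper. Res. Letters* **8**, 147–153 (1989).
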